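\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[square,sort,numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{Feature Takeover under Automated Data Annotation:\\ A Sharp Threshold and a Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers that make decisions about people are often retrained on samples they have labeled themselves. When those people act strategically, this is known to inflate the acceptance rate. We ask which \emph{features} the classifier ends up using. For logistic regression with Gaussian features and quadratic costs, we show that retraining runs a power iteration on the inverse cost matrix. Without fresh human labels, a regularized classifier whose acceptance rate is kept under control converges to the feature that is cheapest to change, however little that feature says about qualification. With human labels and a boundary through the population mean, there is a phase transition. Below an explicit ratio of human to model annotations, a feature of vanishing relevance acquires a fixed share of the score, and above that ratio it does not. We prove convergence to an explicit limit, and hence the exact threshold, for two cost levels under general schemes for retaining data, and for any number of moderate cost levels when only the latest batch is kept. For all other costs we give explicit bounds on the threshold that match as the cost spread shrinks. The takeover can open a lasting gap between groups that start out equal. Discarding the samples on the decision boundary prevents it.
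\end{abstract}

\section{Introduction}

Human labels are expensive, so a decision-maker may enlarge its training set with cases labeled by its current model. Xie and Zhang \citep{xz} studied this practice when the cases are people who change their features in order to be accepted. They followed the acceptance rate, the qualification rate and the gap between the two, and found that the classifier grows more lenient. In their analysis successive acceptance regions are nested half-spaces, so the boundary slides without turning. Their experiments with unequal feature costs show the same trends as those with equal costs.

A boundary that only slides ranks applicants correctly, and a quota would repair it. A boundary that turns changes what is being selected. Consider a college that scores applicants on an exam and on a list of activities, where the list is easier to improve. Applicants just below the bar lengthen their lists until they reach it. The model considers them borderline, but they enter the training set with the label ``qualified''. The next regression must explain why these borderline applicants all succeeded, and what distinguishes them is their long lists. It therefore gives the list more weight, and the next cohort leans on the list even more.

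This leads to three questions. 1) Where does the weight vector go? 2) How many human labels are needed to keep a cheap and nearly irrelevant feature out of the classifier? 3) What happens to groups that differ only in the cost of that feature?

Existing theory points in other directions. With true labels, a designer who anticipates manipulation gives manipulable features less weight \citep{fk,bbk}. Without strategic agents, self-training filters the weights through the spectrum of the data \citep{mfb,wys}, and so has no preferred direction when the features are isotropic. Hardt \citep{hardt26} shows that normalized retraining recovers a model-independent signal, such as human labels, under arbitrarily strong isotropic feedback. We derive the feedback from best responses and logistic regression, and find that it is anisotropic and pulls the classifier away from that signal. App.~\ref{app:related} discusses these works further. Our contributions are as follows.

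\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item We show that the weights at round $t$ equal the human annotators' weights multiplied by a polynomial in the inverse cost matrix, of degree $t$ and with positive coefficients (Sec.~\ref{sec:poly}).
\item We prove that the cheapest feature takes over when human labels are scarce, even if a quota holds the acceptance rate constant (Sec.~\ref{sec:takeover}).
\item For a boundary through the mean, we find the limiting classifier and the critical annotation ratio, and we give a simple intervention (Secs.~\ref{sec:critical} and \ref{sec:fix}).
\item We show that the same critical ratio governs the emergence of unfairness between groups with identical features and identical annotators (Sec.~\ref{sec:fair}).
\end{enumerate}

\section{Problem Formulation}\label{sec:prob}

Agents have Gaussian features, which we standardize so that $X\sim\mathcal N(0,I_d)$. We write $\phi,\Phi$ for the standard normal density and distribution function, $\sigma(v)=1/(1+e^{-v})$, and $\ell(v,y)=\log(1+e^v)-yv$ for the logistic loss. At round $t$ the decision-maker deploys $f_t(x)=\ind(u_t\cdot x\ge\tau_t)$, where $u_t$ is a unit vector.

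\textbf{Agent best response.} Acceptance is worth $1$, and moving from $x$ to $x'$ costs $(x'-x)^\top B(x'-x)$, with $B$ positive definite in the standardized coordinates. Put $M=B^{-1}$ and $c=c(u)=\sqrt{u^\top Mu}$. The cheapest way to raise $u\cdot x$ by $\delta$ is to add $\delta Mu/c^2$, at cost $\delta^2/c^2$. An agent with $Z=u\cdot X$ who faces $(u,\tau)$ therefore presents
\begin{equation}\label{eq:br}
X'=X+\delta(Z)\,Mu/c^2,\qquad \delta(z)=(\tau-z)\,\ind(\tau-c\le z<\tau).
\end{equation}
Agents with $\delta>0$ are \emph{movers}, and they land on the boundary. The acceptance rate is $a_t=\Phi(c(u_t)-\tau_t)$.

\textbf{Model-annotated samples.} Each round, $N$ agents respond to $f_t$ and are labeled by it. Their expected loss at parameters $(w,b)$ is $L_t(w,b)=\E\,\ell(w\cdot X'+b,f_t(X'))$. This is the usual timing in strategic classification \citep{hmpw}. It differs from \citep{xz}, where agents respond to $f_{t-1}$ and are labeled by $f_t$. The two timings have the same steady states, but our convergence proofs do not cover the delay.

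\textbf{Human-annotated samples.} Each round also brings $K$ unmodified feature vectors, labeled $1$ with probability $\eta(x)$. Their expected loss is $L^o(w,b)$. The function $\eta$ may be biased and need not be logistic. We require only that $0<\eta<1$ on a set of positive measure, and that the covariance between label and features,
\[
\alpha=\E[\eta(X)X],
\]
is nonzero. The \emph{annotation ratio} is $r=K/N$.

\textbf{Retraining process.} The decision-maker sets $u_t=w_t/|w_t|$, where $w_t$ comes from minimizing
\begin{equation}\label{eq:risk}
R_t(w,b)=r_tL^o(w,b)+\sum_{k<t}\pi_{t,k}L_k(w,b)+\frac\lambda2|w|^2 .
\end{equation}
Here $\lambda\ge0$. At $t=0$ the sum is empty and $r_0=1$. We work with expected losses, and turn to finite samples in Prop.~\ref{prop:finite}.

\begin{assumption}\label{ass}
Either $r>0$ or $\lambda>0$. For $t\ge1$, the $\pi_{t,k}$ are probability weights with $\pi_{t,t-1}>0$, and $r\le r_t\le r+1$. As $t\to\infty$, we have $r_t\to r$ and $\pi_{t,k}\to0$ for each fixed $k$.
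\end{assumption}

This assumption is in force throughout. It covers sliding windows, geometric discounting, and the two schemes of \citep{xz}. These are \emph{accumulation} from $N$ initial human labels ($\pi_{t,k}=1/t$, $r_t=r+1/t$) and \emph{latest batch} ($\pi_{t,t-1}=1$, $r_t=r$).

We consider two learners. The \emph{general learner} minimizes over $(w,b)$ and then picks any cutoff $\tau_t$, for example by thresholding the fitted probability or by filling a quota. The \emph{centered learner} fixes $b=0$ and accepts when $\sigma(w_t\cdot x)\ge1/2$, so that $\tau_t=0$.

\begin{definition}[Cost levels and share]
Project $\alpha$ on the eigenspaces of $M$ and keep the nonzero projections. This gives $\alpha=\sum_{j=1}^n\alpha_je_j$ with $\alpha_j>0$, orthonormal $e_j$, $Me_j=m_je_j$ and $m_1>\dots>m_n$. We call $n$ the number of \emph{cost levels}, $e_1$ the \emph{cheapest feature}, and $\alpha_1$ its \emph{relevance}. Its \emph{share} $s_t=(u_t\cdot e_1)^2$ is the fraction of the variance of $u_t\cdot X$ that it carries.
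\end{definition}

For generic $\alpha$, $m_1$ is the largest eigenvalue of $M$. The number $\sqrt{m_j}$ is how many standard deviations an agent is willing to move along $e_j$. We write $u_{t,j}=u_t\cdot e_j$ and regard $M$ as an operator on $\mathcal V=\operatorname{span}(e_1,\dots,e_n)$, which will contain every $u_t$.

\section{Dynamics of the Feature Weights}

\subsection{Every retrained classifier favors cheap features}\label{sec:poly}

The minimizer of \eqref{eq:risk} has no closed form, but its direction has an exact structure.

\begin{theorem}[Retraining as a power iteration]\label{thm:poly}
For both learners $u_0=\alpha/|\alpha|$, and for every $t$,
\[
u_t=H_t(M)\,u_0,
\]
where $H_t$ is a polynomial of degree $t$ whose coefficients are all positive. In particular, for $t\ge1$,
\[
\frac{u_{t,1}}{u_{0,1}}>\frac{u_{t,2}}{u_{0,2}}>\dots>\frac{u_{t,n}}{u_{0,n}}>0 .
\]
\end{theorem}

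The proof is in App.~\ref{app:poly}. Compared with the human annotators, the classifier overweights features in exact order of their cheapness. This holds for every annotation ratio, penalty and cutoff rule. The boundary keeps its direction if and only if $n=1$, as happens when the standardized costs are isotropic. From now on we assume $n\ge2$.

\subsection{Scarce human annotation: takeover by the cheapest feature}\label{sec:takeover}

Next we suppose that the decision-maker keeps the acceptance rate away from $0$ and $1$. A quota does this, and so does the centered learner.

\begin{theorem}[Takeover]\label{thm:takeover}
Let $\lambda>0$ and $r\le1$, and suppose $\varepsilon\le a_t\le1-\varepsilon$ for some $\varepsilon>0$ and all $t$. For both learners,
\[
\limsup_{t\to\infty}\,(1-s_t)\le\frac{C\,r^2}{(m_1-m_2)^2},
\]
where $C$ depends only on $\lambda,\varepsilon,m_1$. If $r=0$, then $u_t\to e_1$. In that case there is $\gamma>0$ such that $|u_t-e_1|$ is $O(e^{-\gamma t})$ under the latest-batch scheme and $O(t^{-\gamma})$ under accumulation.
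\end{theorem}

The proof is in App.~\ref{app:takeover}. The bound involves neither the dimension nor the relevance $\alpha_1$. With $r=0$, any two groups of annotators with the same $e_1$ lead to the same final direction, whatever else they disagree about.

The takeover also removes the social benefit of strategic effort. Suppose the true probability of being qualified is a $1$-Lipschitz function of $u_0\cdot x$. By \eqref{eq:br}, an agent's effort raises it by at most $u_0\cdot Mu_t/c(u_t)$. When $r=0$ this tends to $\sqrt{m_1s_0}$, which is negligible if the cheapest feature is nearly irrelevant.

\subsection{The critical annotation ratio}\label{sec:critical}

In the rest of the paper we consider the centered learner, and in this subsection we take $r>0$. A mover has label $1$ and fitted probability $1/2$, and the mean displacement in \eqref{eq:br} is $(\phi(0)-\phi(c))Mu/c^2$. At a steady state, movers thus pull the weights by $\kappa(c^2)Mu$, where
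\[
\kappa(m)=\frac{1-e^{-m/2}}{2\sqrt{2\pi}\,m}.
\]
Human labels pull by $r\alpha$. We call a unit vector $u\in\mathcal V$ with nonnegative coordinates \emph{balanced} if the total pull
\[
\Gamma(u)=r\alpha+\kappa\big(c(u)^2\big)Mu
\]
is a multiple of $u$. Define also
\begin{equation}\label{eq:rc}
\Xi=\Big(\sum_{j\ge2}\frac{\alpha_j^2}{(m_1-m_j)^2}\Big)^{1/2},\qquad
\bar m=\frac1{\Xi^2}\sum_{j\ge2}\frac{m_j\alpha_j^2}{(m_1-m_j)^2},\qquad
r_c=\frac{\kappa(\bar m)}{\Xi}.
\end{equation}
None of these three quantities depends on $\alpha_1$.

\begin{theorem}[Limiting classifier and sharp threshold]\label{thm:main}
There is exactly one balanced vector $u^*$, and it is proportional to $(\nu I-M)^{-1}\alpha$ for some $\nu>m_1$. Suppose that either
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $n=2$, or
\item the latest-batch scheme is used and $m_1\le5/2$.
\end{enumerate}
Then $u_t\to u^*$ for every $\lambda\ge0$. Moreover, with $M$ and $\alpha_2,\dots,\alpha_n$ held fixed,
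\[
\lim_{\alpha_1\downarrow0}\ \lim_{t\to\infty}s_t=
\begin{cases}0,&r\ge r_c,\\ z,&r<r_c,\end{cases}
\]
where $z$ is the unique solution in $(0,1)$ of
\begin{equation}\label{eq:z}
\sqrt{1-z}\;\kappa\big(\bar m+z(m_1-\bar m)\big)=r\,\Xi .
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:main}. Below $r_c$, an arbitrarily weak correlation between the human labels and the cheapest feature grows into a fixed share of the score, and this share tends to $1$ as $r\to0$. The limit does not depend on $\lambda$, so ridge regularization is no protection. In case (i) it does not depend on how much old data is kept either. For two cost levels,
\[
r_c=\frac{1-e^{-m_2/2}}{2\sqrt{2\pi}\,\alpha_2}\Big(\frac{m_1}{m_2}-1\Big).
\]
This is unbounded in $m_1$, so no annotation ratio is safe for all cost matrices.

Outside cases (i) and (ii) we do not prove convergence. We can still show that both phases occur and bound the transition between them. Let $\omega=\sqrt{m_1}-\sqrt{m_n}$ and
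\[
r_-=2\Phi(-\omega)\,\kappa(m_1)/\Xi,\qquad r_+=2\Phi(\omega)\,\kappa(m_n)/\Xi .
\]

\begin{theorem}[Arbitrary costs and data retention]\label{thm:general}
For every $M$ and every scheme in Assumption~\ref{ass},
\[
\liminf_{t\to\infty}s_t\ge1-(r/r_-)^2,
\qquad\text{and, if } r>r_+,\quad
\limsup_{t\to\infty}\sqrt{s_t}\le\frac{\alpha_1}{(m_1-m_2)\,\Xi\,(1-r_+/r)} .
\]
Furthermore $r_-\le r_c\le r_+$ and $r_+/r_-\le e^\omega\Phi(\omega)/\Phi(-\omega)$, which tends to $1$ as $\omega\to0$.
\end{theorem}

These conclusions persist with a fixed, finite number of agents per round.

\begin{proposition}[Finite samples]\label{prop:finite}
Let $n=d$, and let the centered learner minimize the empirical version of \eqref{eq:risk} under accumulation, with $K=rN$. With probability at least $1-C/N^2$, where $C$ does not depend on $N$, its trajectory satisfies the bounds of Thm.~\ref{thm:general} and, if $d=2$, converges in direction to $u^*$.
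\end{proposition}

The proofs are in Apps.~\ref{app:general} and \ref{app:finite}.

\subsection{Intervention to stop the rotation}\label{sec:fix}

The rotation comes entirely from the movers. They can be recognized without knowing $B$, because they are the samples that lie on the boundary.

\begin{proposition}\label{prop:fix}
Suppose the centered learner discards the model-annotated samples on the decision boundary, or labels them by a fair coin. Then $u_t=u_0$ for all $t$. The same holds for the refined retraining process of \citep{xz}, which labels every sample $x'$ as $1$ with probability $\sigma(w_t\cdot x')$.
\end{proposition}

The proof is in App.~\ref{app:fix}. Unlike the analysis of the refined process in \citep{xz}, it does not assume that the model can fit $\eta$.

\section{Consequences for Group Fairness}\label{sec:fair}

Consider two groups with the same features, the same annotators and $n=2$. Each has its own centered classifier. They differ only in the cost of the cheapest feature, with $m_1>m_1'>m_2$. We measure unfairness by the demographic parity gap $a_t-a_t'$.

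\begin{theorem}[Unfairness from an irrelevant feature]\label{thm:fair}
Let $r>0$, and let $r_c$ be the critical ratio of the first group. As $\alpha_1\downarrow0$, the initial gap $a_0-a_0'$ tends to $0$, and the long-run gap $\lim_t(a_t-a_t')$ tends to a limit $U(r)\ge0$. We have $U(r)>0$ if and only if $r<r_c$, and $U(r)\to\Phi(\sqrt{m_1})-\Phi(\sqrt{m_1'})$ as $r\to0$.
\end{theorem}

The proof is in App.~\ref{app:fair}. An audit of the annotators, of the feature distributions, or of the first classifier would find nothing wrong in this setting. The gap is produced by retraining.

\section{Numerical Example}

The Gaussian dataset of \citep{xz} has two independent $\mathcal N(0,0.5^2)$ features and labels drawn from $\sigma(x_1+x_2)$. One of their experiments uses the cost matrix $\operatorname{diag}(3,6)$. After standardizing, $m_1=4/3$, $m_2=2/3$ and $|\alpha|\approx0.159$. Table~\ref{tab} evaluates the limits of Thm.~\ref{thm:main} for a centered learner on these data. It is not a simulation.

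In the first row the two features are equally informative. In the second row we keep $|\alpha|$ and let $\alpha_1\downarrow0$, which gives $r_c\approx0.36$. This is about seven times the default ratio $0.05$ of \citep{xz}.

\begin{table}[h]
\centering
\caption{Long-run weight of the cheaper feature when the costs differ by a factor of two.}\label{tab}
\begin{tabular}{lcccc}\toprule
& initial & $r=0.3$ & $r=0.1$ & $r=0.05$\\\midrule
Equally informative: weight ratio $u_1/u_2$ & 1 & 2.4 & 5.3 & 9.6\\
Cheaper feature irrelevant: share & 0 & 0.24 & 0.90 & 0.97\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion \& Limitations}

A classifier retrained on its own decisions about strategic agents learns their cost matrix. Human labels counteract this with a force proportional to their number, and below an explicit ratio they cannot keep out a cheap and nearly irrelevant feature. Controlling the acceptance rate does not address the problem, so the weights should be monitored as well.

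Our proofs use Gaussian features, exact best responses and no response delay. The sharp threshold is for the centered learner. For the general learner with an acceptance rate that drifts to $1$, only Thm.~\ref{thm:poly} applies. Convergence to $u^*$ with three or more cost levels remains open outside case (ii). Finally, the limits may be approached very slowly under accumulation, so the effect should matter most when old data are discounted.

\appendix

\section{Related Work}\label{app:related}

\textbf{Strategic classification.} The best-response model is from \citep{hmpw}, and the mixture of human and model annotation is from \citep{xz}. The theory in \citep{xz} assumes that the hypothesis class fits the training distribution exactly. We analyze logistic regression, the learner in their experiments, and the rotation comes from its residual on the movers. The works \citep{fk,bbk,kaur} ask which features a designer with true outcomes should use. Jagadeesan et al.\ \citep{jmh} showed that the discontinuous response produced by exact best responses can destabilize retraining.

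\textbf{Performative prediction.} Classical convergence results require the data to depend weakly on the model \citep{pzmh}. Thm.~\ref{thm:main}(i) needs no such condition. The closest recursion to ours is Hardt's \citep{hardt26}, in which the next predictor is a normalized sum of a stable signal and a given linear operator applied to the current predictor. He proves convergence to the signal when it is an eigenvector of the operator and a contraction condition holds. That condition is the counterpart of $r>r_c$. In our setting the operator must be derived, its coefficients depend on the unknown minimizer and on the whole history, and the signal is not an eigenvector.

\textbf{Training on model outputs.} The probabilistic sampler is due to \citep{th}. Self-training without strategic agents can remove spurious features \citep{cwkm} and acts as a spectral filter \citep{mfb,wys}. Generative models retrained on curated outputs concentrate on high rewards \citep{fbbg}, and mixing in reference data gives equilibria with a resolvent form similar to $u^*$ \citep{wxzz}.

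\textbf{Borrowed ideas.} Our transition has the form of condensation in Kingman's selection--mutation model \citep{kingman}, with cheapness as fitness and human annotation as mutation. We use Gaussian integration by parts \citep{stein} to locate the direction of a misspecified regression, as in \citep{brillinger}. The ascent argument for case (ii) adapts the generalized power method \citep{jnrs}.

\section{Derivations and Proofs}

\subsection{The gradient of one batch}

Fix a classifier $(u,\tau)$ with batch loss $L$, and fix parameters $(w,b)$. Write $X=Zu+\xi$, where $\xi\sim\mathcal N(0,I-uu^\top)$ is independent of $Z$. Put
\[
g=Mu/c^2-u,\qquad \beta=w\cdot u,\qquad p=w\cdot g,\qquad W=w\cdot X'+b,\qquad S(v)=\E\,\sigma(v+w\cdot\xi+b).
\]
Then $g\perp u$, $\beta+p=w\cdot Mu/c^2$, and $W=\beta Z+(\beta+p)\delta(Z)+w\cdot\xi+b$.

\begin{lemma}\label{lem:grad}
We have $-\nabla_wL^o=\alpha-\E[\sigma'(w\cdot X+b)]\,w$ and
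\[
-\nabla_wL=Au+DMu-\E[\sigma'(W)]\,w,
\]
where, for some $J\in(0,2)$,
\[
A=\phi(\tau-c)J+(\beta+p)\,\E[\sigma'(W)\ind(\delta>0)],\qquad D=c^{-2}\,\E[\delta\,\sigma(-W)].
\]
In particular $0<D\le\phi(0)/2$, and $A>0$ whenever $w\cdot Mu\ge0$.
\end{lemma}

\begin{proof}
The first formula is Gaussian integration by parts. For the second, the mean residual given $Z=z$ is
\[
\psi(z)=\ind(z\ge\tau-c)-S\big(\beta z+(\beta+p)\delta(z)\big).
\]
The label depends only on $Z$, so
\[
-\nabla_wL=\E[Z\psi(Z)]\,u+\E[\delta\psi(Z)]\,Mu/c^2-\E[\sigma(W)\xi].
\]
Movers have label $1$, so the middle term is $DMu$. Integrating by parts in $\xi$ gives $\E[\sigma(W)\xi]=\E[\sigma'(W)](w-\beta u)$.

The function $\psi$ is piecewise smooth, and its only jump is at $\tau-c$. The size $J$ of the jump is $1$ plus a difference of two values of $S$, so $J\in(0,2)$. Away from $\tau-c$ and $\tau$ we have $\delta'=-\ind(\delta>0)$. Hence
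\[
\E[Z\psi(Z)]=\phi(\tau-c)J+\E[\psi'(Z)]=A-\beta\,\E[\sigma'(W)].
\]
Adding the three terms proves the formula. The bound on $D$ follows from $\E\delta\le\phi(0)c^2/2$.
\end{proof}

For the centered learner, a mover has $Z=-\delta$ and $W=p\delta+w\cdot\xi$. Also $S$ is increasing and $S(-v)=1-S(v)$. Therefore
\begin{equation}\label{eq:D}
D=\frac1{c^2}\int_0^c\delta\phi(\delta)S(-p\delta)\,d\delta=\kappa(c^2)-\frac{E}{c^2},
\qquad E=\int_0^c\delta\phi(\delta)\big(S(p\delta)-\tfrac12\big)\,d\delta .
\end{equation}
Here $E$ is continuous in $(w,u)$, has the sign of $p$, and satisfies $|E|\le|p|$.

Since $\kappa(m)$ is a constant multiple of $\int_0^1e^{-mv/2}dv$ and $m\kappa(m)$ is increasing, we also have
\begin{equation}\label{eq:kappa}
0<-\kappa'(m)/\kappa(m)\le\min\{1/4,\,1/m\}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:poly}}\label{app:poly}

Every batch has an absolutely continuous component, so $R_t$ is strictly convex. It is also coercive. If $r_t>0$, this follows from $L^o\ge\E[\min(\eta,1-\eta)\,|w\cdot X+b|]$. Otherwise $\lambda>0$ controls $w$, and $b$ is controlled because both labels occur. So there is a unique minimizer $(w_t,b_t)$, where $b_t=0$ for the centered learner.

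Let $\mathcal K_t$ be the closed convex cone generated by $\alpha,M\alpha,\dots,M^t\alpha$. Its elements have nonnegative coordinates in $\mathcal V$, so $v\cdot Mv'\ge0$ for $v,v'\in\mathcal K_t$. Assume the theorem for all $k<t$. Then $u_k$ and $Mu_k$ lie in $\mathcal K_t$. By Lemma~\ref{lem:grad}, a gradient step of size $h$ on $R_t(\cdot,b_t)$ has the form
\[
w\mapsto(1-h\Lambda(w))\,w+h\Big(r_t\alpha+\sum_{k<t}\pi_{t,k}\big(A_k(w)u_k+D_k(w)Mu_k\big)\Big),
\]
where $0<\Lambda(w)\le\bar\Lambda:=\lambda+(r+2)/4$. If $w\in\mathcal K_t$, then $A_k(w),D_k(w)>0$. So for $h\le1/\bar\Lambda$ the step maps $\mathcal K_t$ into itself.

The objective is convex, has a Lipschitz gradient and has a unique minimizer. Gradient descent from $0$ with small $h$ therefore converges to $w_t$, which gives $w_t\in\mathcal K_t$. The first-order condition now reads
\begin{equation}\label{eq:star}
\Lambda_tw_t=r_t\alpha+\sum_{k<t}\pi_{t,k}\,(A_{t,k}I+D_{t,k}M)\,u_k,\qquad A_{t,k},D_{t,k}>0,\quad 0<\Lambda_t\le\bar\Lambda .
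\end{equation}
For $t=0$ this gives $u_0=\alpha/|\alpha|$. For $t\ge1$, the term $k=t-1$ contributes a polynomial of degree $t$ with positive coefficients. All other terms contribute polynomials of lower degree with nonnegative coefficients. This completes the induction. Finally $u_{t,j}/u_{0,j}=H_t(m_j)$, and $H_t$ is positive and strictly increasing on $(0,\infty)$ for $t\ge1$. \qed

\subsection{Two lemmas on long-run behavior}\label{app:lemmas}

We have $R_t(w_t,b_t)\le R_t(0,0)\le(r+2)\log2$. Since $r>0$ or $\lambda>0$, the sequence $w_t$ is bounded. By Lemma~\ref{lem:grad}, so are the $A_{t,k}$ and $D_{t,k}$.

For $j\ge2$ put $x_{t,j}=u_{t,j}/u_{t,1}$. Let $\underline x_j,\bar x_j$ be its lower and upper limits, and let $\underline y,\bar y$ be those of $u_{t,1}$. By Thm.~\ref{thm:poly}, $0<x_{t,j}\le\alpha_j/\alpha_1$, and hence $\underline y>0$.

The coefficients in \eqref{eq:star} depend on the whole history. The next lemma avoids this difficulty by looking only at rounds where a ratio is nearly extreme.

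\begin{lemma}\label{lem:extreme}
Fix $j\ge2$. There is a sequence of pairs $k<t$, with $k\to\infty$, along which $x_{t,j}\to\bar x_j$ and $(w_t,u_k,A_{t,k},D_{t,k})$ converges to some $(w,u,A,D)$, such that $x=u_j/u_1\in[\underline x_j,\bar x_j]$ satisfies
\begin{equation}\label{eq:upper}
r(\alpha_j-\bar x_j\alpha_1)+u_1A\,(x-\bar x_j)+u_1D\,(m_jx-m_1\bar x_j)\ge0 .
\end{equation}
There is a second such sequence, with its own limit, along which $x_{t,j}\to\underline x_j$ and
\begin{equation}\label{eq:lower}
r(\alpha_j-\underline x_j\alpha_1)+u_1A\,(x-\underline x_j)+u_1D\,(m_jx-m_1\underline x_j)\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Subtract $x_{t,j}$ times the first coordinate of \eqref{eq:star} from its $j$-th coordinate. This gives $\sum_k\pi_{t,k}T_{t,k}=0$, where
\[
T_{t,k}=r_t(\alpha_j-x_{t,j}\alpha_1)+u_{k,1}A_{t,k}(x_{k,j}-x_{t,j})+u_{k,1}D_{t,k}(m_jx_{k,j}-m_1x_{t,j}).
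\]
These numbers are uniformly bounded. Choose $k_0(t)\to\infty$ so slowly that $\sum_{k<k_0(t)}\pi_{t,k}\to0$. Then some $k\ge k_0(t)$ has $T_{t,k}\ge-o(1)$, and some $k\ge k_0(t)$ has $T_{t,k}\le o(1)$. Take the former along rounds with $x_{t,j}\to\bar x_j$ and the latter along rounds with $x_{t,j}\to\underline x_j$, and pass to convergent subsequences.
\end{proof}

\begin{lemma}\label{lem:sandwich}
Suppose $0<d_-\le D_{t,k}\le d_+$ for all $k<t$. Then $1-\underline y^2\le(r\Xi/d_-)^2$. If $r\Xi>d_+$, then also
\[
\bar y\le\frac{r\alpha_1}{(m_1-m_2)(r\Xi-d_+)} .
\]
\end{lemma}

\begin{proof}
In \eqref{eq:upper} we have $x\le\bar x_j$, $A\ge0$ and $u_1\ge\underline y$. Hence $\underline y\,d_-(m_1-m_j)\bar x_j\le r\alpha_j$. Along rounds with $u_{t,1}\to\underline y$, the identity $1-u_{t,1}^2=\sum_{j\ge2}u_{t,1}^2x_{t,j}^2$ gives
\[
1-\underline y^2\le\sum_{j\ge2}(\underline y\,\bar x_j)^2\le(r\Xi/d_-)^2 .
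\]
Similarly, \eqref{eq:lower} gives
\[
r\alpha_j\le\underline x_j\big(r\alpha_1+\bar y\,d_+(m_1-m_j)\big)
\le\bar y\,\underline x_j\,(m_1-m_j)\Big(d_++\frac{r\alpha_1}{\bar y\,(m_1-m_2)}\Big).
\]
Rounds with $u_{t,1}\to\bar y$ show that $\sum_{j\ge2}(\bar y\,\underline x_j)^2\le1$. Dividing by $m_1-m_j$, squaring and summing yields $r\Xi\le d_++r\alpha_1/(\bar y(m_1-m_2))$, which is the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:takeover}}\label{app:takeover}

\textbf{A lower bound on $D$.} For $u\in\mathcal V$ we have $c\le\sqrt{m_1}$ and $|X'-X|\le|Mu|/c\le\sqrt{m_1}$. The hypothesis on $a_t$ gives $|\tau_t|\le T:=|\Phi^{-1}(\varepsilon)|+\sqrt{m_1}$. The loss is $1$-Lipschitz in its first argument, and each label has probability at least $\varepsilon$, so
\[
L_k(w,b)\ge\varepsilon|b|-|w|(1+\sqrt{m_1}).
\]
Together with $R_t(w_t,b_t)\le3\log2$, this bounds first $|w_t|$ and then $|b_t|$, for $t\ge1$, in terms of $\lambda,\varepsilon,m_1$.

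Given $Z$, a mover's value of $W$ is Gaussian with mean at most $|w_t|(T+2\sqrt{m_1})+|b_t|$. Let $W_0$ be the resulting uniform bound. Then $\E[\sigma(-W)\mid Z]\ge\sigma(-W_0)/2$ for movers. Also $\E\delta\ge c^2\phi(T+\sqrt{m_1})/2$. Thus
\[
D_{t,k}\ge d_-:=\tfrac14\,\sigma(-W_0)\,\phi(T+\sqrt{m_1}).
\]
Since $|\alpha|\le1$, we have $\Xi\le1/(m_1-m_2)$. Lemma~\ref{lem:sandwich} now gives the stated bound with $C=d_-^{-2}$.

\textbf{Rates for $r=0$.} Fix $j\ge2$ and write $x_t=x_{t,j}$. The coefficients are bounded and $D_{t,k}\ge d_-$, so there is $\vartheta<1$ with $A_{t,k}+D_{t,k}m_j\le\vartheta(A_{t,k}+D_{t,k}m_1)$ for all $k<t$. Under the latest-batch scheme, \eqref{eq:star} gives $x_t\le\vartheta x_{t-1}$. Under accumulation it gives
\[
x_t\le C_1/t+\vartheta\sum_{k<t}\varpi_{t,k}\,x_k
\]
for a constant $C_1$, where the probability weights $\varpi_{t,k}\propto(A_{t,k}+D_{t,k}m_1)u_{k,1}$ are at most $C_1/t$. For $0<\gamma<1$,
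\[
\sum_{k<t}\varpi_{t,k}\Big(\frac{t+1}{k+1}\Big)^\gamma
\le1+\frac{C_1}t\sum_{k<t}\Big[\Big(\frac{t+1}{k+1}\Big)^\gamma-1\Big]
\le1+C_1\Big(\frac{2^\gamma}{1-\gamma}-1\Big).
\]
Choose $\gamma$ so small that $\vartheta$ times the right side is some $\vartheta'<1$. By induction, $x_t\le C_2(t+1)^{-\gamma}$ with $C_2=\max\{x_0,\,2C_1/(1-\vartheta')\}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\textbf{The balanced vector.} If $\Gamma(u)=\nu\kappa(c^2)u$, then $(\nu-m_j)u_j=r\alpha_j/\kappa(c^2)>0$ for every $j$. So a balanced $u$ has $\nu>m_1$ and is proportional to $v(\nu)=(\nu I-M)^{-1}\alpha$. Let $\mu(\nu)$ be the mean of the $m_j$ under weights proportional to $v_j(\nu)^2$. Balanced vectors correspond exactly to the solutions $\nu>m_1$ of
\begin{equation}\label{eq:secular}
G(\nu):=\frac{r\,|v(\nu)|}{\kappa(\mu(\nu))}=1 .
\end{equation}
The derivative $\mu'(\nu)$ is $-2$ times the covariance of $m_j$ and $1/(\nu-m_j)$ under those weights, so $\mu'\le0$. Since $\kappa$ is decreasing, $G$ decreases strictly from $\infty$ to $0$. Hence \eqref{eq:secular} has exactly one solution.

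\textbf{Convergence in case (i).} We drop the index $j=2$ and describe unit vectors with positive coordinates by their slope $x=u_2/u_1$. By \eqref{eq:star}, $w_{t,i}\ge r\alpha_i/\bar\Lambda$ for $i=1,2$ and $t\ge1$. Therefore $0<\underline x\le\bar x\le\alpha_2/\alpha_1$. The slope of $\Gamma(u)$ is
\[
\Theta(x)=\frac{m_2x+\alpha_2h(x)}{m_1+\alpha_1h(x)},\qquad
h(x)=\frac{r\sqrt{1+x^2}}{\kappa(c^2)},\qquad c^2=\frac{m_1+m_2x^2}{1+x^2}.
\]

\emph{Step 1: $\Theta$ contracts $\log x$ on $[\underline x,\bar x]$.} Let $\epsilon=-c^2\kappa'(c^2)/\kappa(c^2)$, which lies in $[0,1]$ by \eqref{eq:kappa}. Then
\[
\chi:=\frac{d\log h}{d\log x}=u_2^2-2\epsilon\,u_2^2\Big(1-\frac{m_2}{c^2}\Big)\in[-1,1].
\]
Put $\varrho_1=m_1/(m_1+\alpha_1h)$ and $\varrho_2=m_2x/(m_2x+\alpha_2h)$. Since $x\le\alpha_2/\alpha_1$, we have $0<\varrho_2\le\varrho_1<1$. Thus
\[
\Big|\frac{d\log\Theta}{d\log x}\Big|=|\varrho_2+(\varrho_1-\varrho_2)\chi|\le\varrho_1<1 .
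\]

\emph{Step 2: on $[\underline x,\bar x]$, $\Theta$ takes a value at least $\bar x$ and a value at most $\underline x$.} In the plane $\mathcal V$,
\[
g=c^{-2}(m_1-m_2)\,u_1u_2\,(u_2e_1-u_1e_2).
\]
So $p=w\cdot g$ has the sign of the slope of $u$ minus the slope of $w$. By continuity, the limits in Lemma~\ref{lem:extreme} satisfy \eqref{eq:D}.

In \eqref{eq:upper}, $w$ has slope $\bar x\ge x$. Hence $p\le0$ and $D\ge\kappa(c^2)$. The second term is nonpositive and $m_2x-m_1\bar x<0$. So the inequality remains true if we delete the second term and replace $D$ by $\kappa(c^2)$. It then says $\Gamma_2(u)-\bar x\,\Gamma_1(u)\ge0$, that is, $\Theta(x)\ge\bar x$.

In \eqref{eq:lower}, call the slope $x'$. Now $w$ has slope $\underline x\le x'$, so $p\ge0$ and $0<D\le\kappa(c^2)$. The first two terms are nonnegative, which forces $m_2x'-m_1\underline x\le0$. We may again delete the second term and replace $D$ by $\kappa(c^2)$. This gives $\Theta(x')\le\underline x$.

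If $\underline x<\bar x$, the two steps give
\[
\log(\bar x/\underline x)\le\log\Theta(x)-\log\Theta(x')<\log(\bar x/\underline x),
\]
a contradiction. So $\underline x=\bar x$, and by Step 2 this value is a fixed point of $\Theta$. Hence $u_t\to u^*$.

\textbf{Convergence in case (ii).} We show that
\[
F(u)=r\,\alpha\cdot u+\int_0^{c(u)}v\,\kappa(v^2)\,dv
\]
increases along the trajectory. The derivative of $v\kappa(v^2)$ has the sign of $1+v^2-e^{v^2/2}$. This is nonnegative for $v^2\le5/2$, by concavity in $v^2$ and because $e^{5/4}<7/2$. So the integral is a convex function of $c$ on $[0,\sqrt{m_1}]$.

Write $u=u_{t-1}$, $u'=u_t$ and $w=w_t$, and drop the indices in \eqref{eq:star}. Convexity and the Cauchy--Schwarz inequality $c(u)c(u')\ge u'\cdot Mu$ give
\[
F(u')-F(u)\ge\Gamma(u)\cdot(u'-u).
\]
By \eqref{eq:D} and \eqref{eq:star},
\begin{equation}\label{eq:gamma}
\Gamma(u)=\Lambda|w|\,u'-(A-E)\,u+Eg .
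\end{equation}
We claim that $A\ge E$. If $p\le0$, then $E\le0<A$. If $p>0$, we use $\beta\ge0$ in Lemma~\ref{lem:grad} and integrate by parts:
\[
A\ge p\int_0^cS'(p\delta)\phi(\delta)\,d\delta=\phi(c)\big(S(pc)-\tfrac12\big)+E\ge E .
\]
Next, $E\,g\cdot u'=Ep/|w|\ge0$. Also $\Lambda|w|\ge r|\alpha|$, because every term of \eqref{eq:star} has nonnegative coordinates. Therefore
\[
F(u')-F(u)\ge(\Lambda|w|+A-E)(1-u\cdot u')+E\,g\cdot u'\ge\tfrac12\,r|\alpha|\,|u'-u|^2 .
\]
As $F$ is bounded, $|u_t-u_{t-1}|\to0$. Then $p=|w|\,g\cdot(u'-u)\to0$, and so $E\to0$. By \eqref{eq:gamma}, the component of $\Gamma(u_t)$ orthogonal to $u_t$ tends to $0$. Every limit point of $u_t$ is thus balanced, and $u_t\to u^*$.

\textbf{The threshold.} Let $\alpha_1\downarrow0$. The solution $\nu$ of \eqref{eq:secular} stays bounded, since $r|v(\nu)|\ge\kappa(m_1)$. Take any subsequence along which $\nu\to\nu_0\ge m_1$ and $(u_1^*)^2\to z$.

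Suppose $\nu_0>m_1$. Then $z=0$. Let $G_0$ be the function $G$ formed from the coordinates $j\ge2$ only. It is strictly decreasing on $(m_2,\infty)$, with $G_0(\nu_0)=1$ and $G_0(m_1)=r/r_c$. Hence $r>r_c$.

Suppose $\nu_0=m_1$. For $j\ge2$ we have $u_j^*=r\alpha_j/\big(\kappa(c(u^*)^2)(\nu-m_j)\big)$. These coordinates become proportional to $\alpha_j/(m_1-m_j)$, so $c(u^*)^2\to zm_1+(1-z)\bar m$. Summing their squares gives \eqref{eq:z}. The left side of \eqref{eq:z} decreases strictly from $r_c\Xi$ to $0$ on $[0,1]$. Hence $r\le r_c$, the value of $z$ is determined, and $z>0$ exactly when $r<r_c$.

For each $r$ only one of the two cases can occur, so all subsequences have the stated limit. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

We bound $D$ uniformly in $w$. For a unit vector $u\in\mathcal V$, the inequality $u\cdot(m_1I-M)(M-m_nI)u\ge0$ gives $|Mu|^2\le(m_1+m_n)c^2-m_1m_n$. Hence
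\[
c^2|g|^2=\frac{|Mu|^2}{c^2}-c^2\le m_1+m_n-\frac{m_1m_n}{c^2}-c^2\le\omega^2 .
\]
Let $\varsigma=|w-\beta u|$, the standard deviation of $w\cdot\xi$. For $0\le\delta\le c$ we get $|p\delta|\le\varsigma\omega$.

The function $S$ is the distribution function of $w\cdot\xi$ plus an independent logistic variable. Shifting a centered Gaussian can only reduce the mass it gives to a symmetric interval. Conditioning on the logistic variable therefore gives $S(\varsigma\omega)\le\Phi(\omega)$ when $\varsigma>0$, and this is trivial when $\varsigma=0$. So $\Phi(-\omega)\le S(-p\delta)\le\Phi(\omega)$, and \eqref{eq:D} yields
\[
r_-\Xi=2\Phi(-\omega)\kappa(m_1)\le D\le2\Phi(\omega)\kappa(m_n)=r_+\Xi .
\]
Lemma~\ref{lem:sandwich} now gives both bounds on $s_t$. The inequalities $r_-\le r_c\le r_+$ follow from $m_n\le\bar m\le m_1$. Finally, \eqref{eq:kappa} gives $|\frac{d}{dc}\log\kappa(c^2)|\le\min\{c/2,2/c\}\le1$, so $\kappa(m_n)/\kappa(m_1)\le e^\omega$. \qed

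\subsection{Proof of Proposition \ref{prop:finite}}\label{app:finite}

Let $\hat R_t$ be the empirical objective, $\hat w_t$ its minimizer, and $u_t=\hat w_t/|\hat w_t|$. If this is undefined, set $u_t=e_1$. Let $R_t$ be the objective \eqref{eq:risk} built from the random directions $u_0,\dots,u_{t-1}$, and let $w_t$ be its minimizer. Because of the term $r_tL^o$, all $w_t$ lie in a deterministic ball. For the same reason, all $R_t$ are uniformly strongly convex on the concentric ball $\mathcal B$ whose radius is larger by $1$.

Fix $w\in\mathcal B$. The quantity $N\max(t,1)\,(\hat R_t-R_t)(w)$ is a sum of $O(N(t+1))$ martingale differences. Their fourth moments are uniformly bounded, since $|X'|\le|X|+\sqrt{m_1}$. By the Burkholder and Markov inequalities, $|\hat R_t-R_t|(w)$ exceeds a given positive constant with probability $O((N(t+1))^{-2})$. The same estimate applies to the sample mean of $|X|$, which controls the Lipschitz constant of $\hat R_t$ on $\mathcal B$. A finite net extends the estimate to the supremum over $\mathcal B$. Convexity of $\hat R_t$ and strong convexity of $R_t$ then give, for each $\epsilon\in(0,1)$,
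\[
\Pr\big(\hat w_t\text{ is undefined or }|\hat w_t-w_t|>\epsilon\big)\le C_\epsilon\,(N(t+1))^{-2}.
\]
So $|\hat w_t-w_t|\to0$ almost surely. Put $\epsilon_0=\min(r,1)\min_j\alpha_j/(2\bar\Lambda)$. With probability at least $1-C/N^2$, we also have $|\hat w_t-w_t|\le\epsilon_0$ for all $t$. We work on this event.

Suppose $u_0,\dots,u_{t-1}$ have nonnegative coordinates. The argument of App.~\ref{app:poly}, with the nonnegative orthant in place of $\mathcal K_t$, shows that $w_t$ satisfies \eqref{eq:star}. Every coordinate of $w_t$ is then at least $2\epsilon_0$, and every coordinate of $\hat w_t$ is at least $\epsilon_0$. By induction this holds for all $t$.

Consequently the ratios $x_{t,j}$ are bounded above and away from $0$, and they differ from $w_{t,j}/w_{t,1}$ by $o(1)$. This adds $o(1)$ to the identity in the proof of Lemma~\ref{lem:extreme}, so Lemmas~\ref{lem:extreme} and \ref{lem:sandwich} still hold. The bound $\bar x_j\le\alpha_j/\alpha_1$ now follows from \eqref{eq:upper}, whose last two terms are nonpositive. The proofs of Thm.~\ref{thm:general} and Thm.~\ref{thm:main}(i) use nothing else about the trajectory. \qed

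\subsection{Proof of Proposition \ref{prop:fix}}\label{app:fix}

Suppose $u_k=u_0$ for all $k<t$, and evaluate the gradient of the modified objective at $w=\beta u_0$. In each of the three procedures, the mean residual of a model-annotated sample is a function of $Z=u_0\cdot X$. Movers are either absent or have mean residual $\frac12-\frac12=0$. For all other agents $X'=Zu_0+\xi$, with $\xi$ centered and independent of $Z$. So each batch has gradient parallel to $u_0$. By Lemma~\ref{lem:grad} so does $L^o$, and so does the penalty.

The minimizer on the line $\R u_0$ is therefore the global minimizer. It remains to check its sign. At $\beta=0$, the derivative of $L^o$ along the line is $-|\alpha|$. That of each batch, with labels $Y$, is $-\E[(Y-\frac12)\,u_0\cdot X']<0$. Hence the minimizer has $\beta>0$, and $u_t=u_0$. \qed

\subsection{Proof of Theorem \ref{thm:fair}}\label{app:fair}

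For the first group, $a_t=\Phi\big(\sqrt{m_2+s_t(m_1-m_2)}\big)$, and likewise for the second. As $\alpha_1\downarrow0$ we have $s_0\to0$, so both initial rates tend to $\Phi(\sqrt{m_2})$.

By Thm.~\ref{thm:main}, the long-run rate of the first group tends to $\Phi(\sqrt\mu)$, where $\mu=m_2$ if $r\ge r_c$. If $r<r_c$, substituting $\mu=m_2+z(m_1-m_2)$ in \eqref{eq:z} shows that $\mu\in(m_2,m_1)$ solves
\[
\kappa(\mu)\sqrt{(m_1-\mu)(m_1-m_2)}=r\alpha_2 .
\]
The left side is strictly decreasing in $\mu$ and strictly increasing in $m_1$. Also $r_c=\kappa(m_2)(m_1-m_2)/\alpha_2$ is increasing in $m_1$. So the corresponding value $\mu'$ for the second group satisfies $\mu'<\mu$ if $r<r_c$, and $\mu'=\mu=m_2$ otherwise. As $r\to0$, we have $\mu\to m_1$ and $\mu'\to m_1'$. The theorem follows with $U(r)=\Phi(\sqrt\mu)-\Phi(\sqrt{\mu'})$. \qed

\end{document}
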